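# Sharp $L_r$ Approximate Symmetric Rank of Fixed-Order Tensors with Bounded Nuclear or $L_2$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge 2$, and let $f$ be a real symmetric $d$-tensor in $n$ variables of nuclear norm one, or of $L_2$-norm one. How close can a tensor of symmetric rank $m$ come to $f$ in the $L_r$-norm on the sphere? We determine the worst case, up to constants depending only on $d$, for every $r\in[2,\infty]$ and every $m\le c_dn^{d-1}$. The error vanishes for $m\ge C_dn^{d-1}$. The answer is a staircase with $d-1$ steps. If the rank-one terms must come from a given decomposition, the steps move by a factor of order $n$. For fixed order, this gives the optimal $L_r$ form of the nuclear norm estimates of Ergür, Rebollo Bueno and Valettas. For the Hilbert–Schmidt ball we obtain the sharp answer for $d=3$ and all $r$, for $d=4$ and fixed finite $r$, and in part of the range of $m$ for $d\ge5$ and fixed finite $r$.

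## 1. Introduction

A tensor computed from data is known only up to some error, and a small error can change its rank completely. This makes it natural to ask for the smallest rank in a neighborhood of the tensor. Let $P_{n,d}$ be the space of real symmetric $d$-tensors on $\mathbb R^n$, and write $q_v=v^{\otimes d}$.

**Definition 1.1 (Approximate symmetric rank [ERV]).** The symmetric rank $\operatorname{srank}(g)$ is the least $m$ such that $g=\sum_{i\le m}c_iq_{v_i}$ with real $c_i$ and unit vectors $v_i$. For $r\in[2,\infty]$ put
$$\operatorname{srank}_{r,\varepsilon}(f)=\min\{\operatorname{srank}(g):\|f-g\|_r\le\varepsilon\},$$
where $\|\cdot\|_r$ is the $L_r$-norm for the uniform probability measure on $S^{n-1}$.

Ergür, Rebollo Bueno and Valettas [ERV] bound this quantity by $\|f\|_{\rm HS}^2/\varepsilon^2$ using a greedy algorithm. Using random sampling, they bound it by $\|f\|_*^2/\varepsilon^2$ times the square of a type-2 constant, where $\|\cdot\|_*$ is the nuclear norm. Their Open Problem 3.10 asks for sharp estimates in the $L_r$-norms.

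Throughout, $n,d\ge2$. The constants implicit in $\lesssim$ and $\asymp$, and the small positive constant $c$, depend only on $d$. Put $\rho=\min\{r,n\}$ and
$$\Phi_r(\theta)=\max_{1\le q\le d}\ \rho^{q/2}\min\Big\{1,\big(n^{d-q}/\theta\big)^{1/2}\Big\},\qquad \theta>0.$$
Theorems 3.1, 4.1 and 5.1 give the following worst-case errors, with matching upper and lower bounds.

| Input $f$ | Approximant | Worst-case $L_r$ error | Range |
|---|---|---|---|
| nuclear norm $\le1$ | rank $\le m$ | $n^{-d/2}m^{-1/2}\Phi_r(m)$ | $1\le m\le cn^{d-1}$ |
| $L_2$-norm $\le 1$ | rank $\le m$ | $\Phi_r(m)$ | $1\le m\le cn^{d-1}$ |
| harmonic, HS norm $\le1$ | rank $\le m$ | $n^{-d/2}\Phi_r(m)$ | $1\le m\le cn^{d-1}$ |
| a convex combination of tensors $\pm q_v$ | $m$ of its terms, reweighted | $n^{-d/2}m^{-1/2}\Phi_r(m/n)$ | $1\le m\le cn^{d}$ |

For $1\le k\le d-1$, the function $\Phi_r$ decays like $m^{-1/2}$ on $[n^{k-1},\rho n^{k-1}]$. It then stays equal to $\rho^{(d-k)/2}$ on $[\rho n^{k-1},n^k]$. In particular, the second row refines hypercontractivity. Every form of degree $d$ satisfies $\|f\|_r\lesssim \rho^{d/2}\|f\|_2$. Subtracting a suitable tensor of rank at most $n^k$ improves the bound to $\rho^{(d-k)/2}\|f\|_2$, as if the degree had dropped by $k$. In the worst case, rank of order $n^k$ is needed to achieve this for all $r$.

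Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds for arbitrary approximants, and Section 5 treats sparsification. Section 6 applies these results to the full Hilbert–Schmidt ball, where our answer is partial for $d\ge4$.

## 2. Mathematical Concepts

### 2.1. Basic terminology

We identify $f\in P_{n,d}$ with the form $f(x)=f(x,\dots,x)$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|_{\rm HS}$ for the Euclidean norm of the array of entries. The nuclear norm $\|f\|_*$ is the least $\sum|c_i|$ over decompositions $f=\sum c_iq_{v_i}$ with $|v_i|=1$.

For any tensor $T$ of order $j$, let $\|T\|_\infty$ be the maximum of $T(x_1,\dots,x_j)$ over unit vectors. For symmetric $T$ this equals the supremum norm on the sphere, by a classical theorem of Banach.

By polarization, a product $\ell_1\cdots\ell_d$ of linear forms has symmetric rank at most $2^{d-1}$ and nuclear norm $\lesssim\prod|\ell_i|$. By Cauchy–Schwarz, any tensor $T$ of order $j\ge1$ can be written as
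$$T=\sum_{I\in[n]^{j-1}}e_I\otimes w_I,\qquad \sum_I|w_I|\le n^{(j-1)/2}\|T\|_{\rm HS}.\tag{1}$$
In particular, $\operatorname{srank}(f)\lesssim n^{d-1}$ for every $f\in P_{n,d}$.

### 2.2. Traces and harmonic components

Let $\operatorname{tr}f=\sum_af(e_a,e_a,\cdot,\dots,\cdot)$. As a form, $\operatorname{tr}f=\Delta f/(d(d-1))$. Its Hilbert–Schmidt adjoint is multiplication by $|x|^2$. Since $\operatorname{tr}q_v=v^{\otimes(d-2)}$ for unit $v$, taking traces does not increase the symmetric rank. We call $f$ harmonic if $\operatorname{tr}f=0$.

Every $f\in P_{n,d}$ is uniquely a sum $\sum_{0\le k\le d/2}f_k$, where $f_k=|x|^{2k}h_k$ and $h_k$ is harmonic of degree $d-2k$. The summands are orthogonal for the Hilbert–Schmidt inner product. For harmonic $h$ of degree $j$,
$$\Delta(|x|^{2i}h)=2i(n+2j+2i-2)\,|x|^{2i-2}h.\tag{2}$$
Hence $|x|^{2\ell}\operatorname{tr}^\ell f_k=\mu_{k,\ell}f_k$, where $\mu_{k,\ell}\asymp n^\ell$ for $\ell\le k$ and $\mu_{k,\ell}=0$ for $\ell>k$. Taking adjoints gives
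$$\|\operatorname{tr}^\ell f_k\|_{\rm HS}^2=\mu_{k,\ell}\|f_k\|_{\rm HS}^2,\qquad \|f_k\|_{\rm HS}^2=\mu_{k,k}\|h_k\|_{\rm HS}^2.\tag{3}$$

Let $G$ be a standard Gaussian vector in $\mathbb R^n$. Wick's formula gives
$$\langle f,g\rangle_G:=\mathbb E f(G)g(G)=\sum_k\gamma_k\langle\operatorname{tr}^kf,\operatorname{tr}^kg\rangle_{\rm HS},\tag{4}$$
where the $\gamma_k>0$ depend only on $d$ and $k$. This inner product is a multiple of the $L_2(S^{n-1})$ inner product, and $\|f\|_G\asymp n^{d/2}\|f\|_2$. For harmonic $f$ it follows that $\|f\|_{\rm HS}\asymp n^{d/2}\|f\|_2$.

### 2.3. Partition norms and $L_r$-norms

Let $T$ have order $j$, and let $J=\{I_1,\dots,I_q\}$ be a partition of $[j]$. Define $\|T\|_J$ as the maximum of $\langle T,T_1\otimes\cdots\otimes T_q\rangle$, where $T_i$ is a tensor of Hilbert–Schmidt norm one placed in the slots $I_i$. For $j=0$ we use the empty partition and the absolute value.

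We use the following form of Latała's moment theorem [Lat], due to Adamczak and Wolff [AW, Theorem 1.3]. For a polynomial $p$ of degree $d$ and $2\le r<\infty$,
$$\big(\mathbb E|p(G)-\mathbb Ep(G)|^r\big)^{1/r}\asymp\sum_{j=1}^d\ \sum_{J}r^{|J|/2}\,\|\mathbb E D^jp(G)\|_J,$$
where $J$ runs over the partitions of $[j]$.

**Lemma 2.1.** For $f\in P_{n,d}$ and $r\in[2,\infty]$,
$$n^{d/2}\|f\|_r\asymp\sum_{0\le k\le d/2}\ \sum_{J}\rho^{|J|/2}\|\operatorname{tr}^kf\|_J,$$
where $J$ runs over the partitions of $[d-2k]$.

*Proof.* Let $r\le n$. Polar coordinates give
$$(\mathbb E|f(G)|^r)^{1/r}=(\mathbb E|G|^{rd})^{1/r}\|f\|_r\asymp n^{d/2}\|f\|_r.$$
The tensor $\mathbb ED^jf(G)$ vanishes when $d-j$ is odd. When $j=d-2k$, it equals $\operatorname{tr}^kf$ times a positive constant depending only on $d$ and $k$. The quoted theorem now gives the claim.

For $r=n$, the finest partition with $k=0$ shows that $\|f\|_\infty\lesssim\|f\|_n$. So all the norms with $r\ge n$ are equivalent. ∎

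Both of our upper bounds pass through the next lemma.

**Lemma 2.2 (Two norms suffice).** Let $R\in P_{n,d}$ and $h,\theta>0$. Suppose that for every $k$,
$$\|\operatorname{tr}^kR\|_{\rm HS}\le h,\qquad\|\operatorname{tr}^kR\|_\infty\le h\theta^{-1/2}.$$
Then $\|R\|_r\lesssim n^{-d/2}h\,\Phi_r(\theta)$ for all $r\in[2,\infty]$.

*Proof.* Let $T$ have order $j\ge1$, and let $J$ have $q$ blocks. Applying (1) to each test tensor $T_i$ gives
$$\|T\|_J\le\min\{\|T\|_{\rm HS},\,n^{(j-q)/2}\|T\|_\infty\}.$$
Since $j\le d$, the corresponding term in Lemma 2.1 is at most $h\Phi_r(\theta)$. The term of order zero, if present, is at most $h\min\{1,\theta^{-1/2}\}\le h\Phi_r(\theta)$. ∎

### 2.4. The staircase function

The function $\Phi_r$ is nonincreasing and at most $\rho^{d/2}$. It satisfies $\Phi_r(\lambda\theta)\ge\lambda^{-1/2}\Phi_r(\theta)$ for $\lambda\ge1$, so constant factors in its argument are harmless.

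For $1\le k\le d-1$ and every $\theta>0$,
$$\Phi_r(\theta)\le\rho^{(d-k)/2}\max\big\{1,(\rho n^{k-1}/\theta)^{1/2}\big\},\tag{5}$$
with equality when $n^{k-1}\le\theta\le n^k$. Indeed, the terms with $q\le d-k$ are at most $\rho^{(d-k)/2}$. Among the remaining terms, $\rho^qn^{d-q}$ is largest at $q=d-k+1$.

## 3. Upper Bound via Energy Increment in $L_2$

**Theorem 3.1.** For every $f\in P_{n,d}$ and every integer $m\ge1$, there is $g$ with $\operatorname{srank}(g)\le m$ such that, simultaneously for all $r\in[2,\infty]$,
$$\|f-g\|_r\lesssim\Phi_r(m)\,\min\big\{\|f\|_2,\ n^{-d/2}m^{-1/2}\|f\|_*\big\}.$$

The approximant comes from the orthogonal greedy algorithm for the inner product (4). Put
$$D(R)=\max_{|v|=1}|\langle R,q_v\rangle_G|.$$

**Algorithm 1 (Energy increment in $L_2$).**

1. Set $W_0=\{0\}$ and $R_0=f$.
2. For $i=0,\dots,m$, choose a unit vector $v_i$ attaining $D(R_i)$. Set $W_{i+1}=W_i+\mathbb Rq_{v_i}$ and $R_{i+1}=f-\Pi_{W_{i+1}}f$, where the projection is orthogonal in $L_2$.
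3. Among $\lfloor m/2\rfloor\le i\le m$, choose the index minimizing $D(R_i)$, and output $g=f-R_i$.

Step 2 maximizes a form on the sphere, so we make no claim of efficiency.

### 3.1. Separating the traces

By (4), $\langle R,q_v\rangle_G=\sum_\ell\gamma_\ell(\operatorname{tr}^\ell R)(v)$. The algorithm makes this sum small, but Lemma 2.2 needs every summand to be small. The next lemma shows that the summands cannot cancel.

**Lemma 3.2.** For every $R\in P_{n,d}$ and every $\ell$, we have $\|\operatorname{tr}^\ell R\|_\infty\lesssim D(R)$.

*Proof.* We first show that the harmonic projections $P\mapsto P_k$ on $P_{n,d}$ are bounded in $\|\cdot\|_\infty$, uniformly in $n$. Let $L=|x|^2\Delta$. For a unit vector $x$,
$$LP(x)=d(d-1)\sum_aP(e_a,e_a,x,\dots,x),$$
so $\|LP\|_\infty\lesssim n\|P\|_\infty$.

By (2), $L$ acts on the $k$-th summand by the scalar $t_k=2k(n+2d-2k-2)\lesssim n$. Whenever $2k+2\le d$,
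$$t_{k+1}-t_k=2(n+2d-4k-4)\ge2n.$$
The $k$-th projection is $\prod_{i\ne k}(L-t_i)/(t_k-t_i)$, and each factor has norm $\lesssim1$.

Now take $P=\sum_\ell\gamma_\ell|x|^{2\ell}\operatorname{tr}^\ell R$, so that $\|P\|_\infty=D(R)$. Its components are $P_k=\lambda_kR_k$, where $\lambda_k=\sum_\ell\gamma_\ell\mu_{k,\ell}>0$. On the sphere,
$$\operatorname{tr}^\ell R=\sum_k\frac{\mu_{k,\ell}}{\lambda_k}P_k,\qquad 0\le\frac{\mu_{k,\ell}}{\lambda_k}\le\frac1{\gamma_\ell}.$$
Since $\|P_k\|_\infty\lesssim D(R)$, the lemma follows. ∎

### 3.2. Proof of Theorem 3.1

Assume $f\ne0$. Put $a_i=\|R_i\|_G^2$ and $\kappa=\|q_v\|_G^2=(2d-1)!!$. Projecting onto $W_{i+1}$ is at least as good as subtracting the best multiple of $q_{v_i}$ from $R_i$. Therefore
$$a_{i+1}\le a_i-D(R_i)^2/\kappa.\tag{6}$$
Orthogonality gives $a_i=\langle R_i,f\rangle_G\le D(R_i)\|f\|_*$.

As long as $a_{i+1}>0$, these inequalities imply $a_{i+1}^{-1}\ge a_i^{-1}+(\kappa\|f\|_*^2)^{-1}$. Since $a_0\le\kappa\|f\|_*^2$, we obtain $a_i\le\kappa\|f\|_*^2/(i+1)$. Hence
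$$a_{\lfloor m/2\rfloor}\lesssim h^2,\qquad h:=\min\{n^{d/2}\|f\|_2,\ m^{-1/2}\|f\|_*\}.$$

Summing (6) over $\lfloor m/2\rfloor\le i\le m$ shows that the selected residual $R$ satisfies $D(R)\lesssim h/\sqrt m$. It also satisfies $\|R\|_G\lesssim h$. By (4) and Lemma 3.2, for every $k$,
$$\|\operatorname{tr}^kR\|_{\rm HS}\lesssim h,\qquad\|\operatorname{tr}^kR\|_\infty\lesssim h/\sqrt m.$$
Lemma 2.2 with $\theta=m$ completes the proof. ∎

When $m$ is bounded by a constant, the last two estimates also hold for $R=f$. In that case $g=0$ already satisfies the theorem.

### 3.3. Comparison with earlier results

The greedy bound $\|f\|_{\rm HS}^2/\varepsilon^2$ goes back, for $r=\infty$, to de la Vega, Karpinski, Kannan and Vempala [VKKV]. The decay $a_i\lesssim\|f\|_*^2/i$ is the classical estimate of DeVore and Temlyakov [DT]. Reducing a Hilbert norm first and a weaker norm afterwards is also a familiar device in greedy approximation.

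At the endpoint $r=\infty$, the rank bound $O(1+\|f\|_*/\varepsilon)$ can be obtained by applying [ERV, Corollary 5.2] and then [ERV, Theorem 3.1]. The contribution of Theorem 3.1 is the dependence on $r$ and $n$ away from that endpoint.

The change of inner product is necessary.

**Proposition 3.3.** Let $d$ be even and $f=|x|^d$. If $g$ is the Hilbert–Schmidt projection of $f$ onto the span of any $m$ tensors $q_v$, then for every $r\in[2,\infty]$,
$$\|f-g\|_r\ge1-C_d\,m/n^{d/2}.$$

*Proof.* The number $\langle f,g\rangle_{\rm HS}=\operatorname{tr}^{d/2}g$ is the trace of the square flattening of $g$, a matrix of rank at most $m$. Thus
$$\|g\|_{\rm HS}^2=\langle f,g\rangle_{\rm HS}\le\sqrt m\,\|g\|_{\rm HS},$$
and so $\operatorname{tr}^{d/2}g\le m$. The mean of $g$ on the sphere is $\operatorname{tr}^{d/2}g/\operatorname{tr}^{d/2}f\lesssim m/n^{d/2}$. The mean of $f$ is one. ∎

So the energy increment algorithm of [ERV] needs order $n^{d/2}$ steps to reach error $1/2$ on this input, whatever vectors it selects. On the other hand, $|x|^d$ is a constant multiple of $\mathbb E\langle G,x\rangle^d$, so $\|f\|_*\lesssim n^{d/2}$. For fixed finite $r$, Theorem 3.1 therefore reaches error $1/2$ with a number of terms independent of $n$.

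## 4. Lower Bound via Unbalanced Sign Tensors

**Theorem 4.1.** Let $1\le m\le cn^{d-1}$. There is a nonzero harmonic $f\in P_{n,d}$ such that, for every $g$ with $\operatorname{srank}(g)\le m$ and every $r\in[2,\infty]$,
$$\|f-g\|_r\gtrsim\Phi_r(m)\,\max\big\{\|f\|_2,\ n^{-d/2}m^{-1/2}\|f\|_*\big\}.$$

Together with Theorem 3.1, this gives the first three rows of the table. Inverting the first row gives the worst-case approximate rank.

**Corollary 4.2.** For $r\in[2,\infty]$ and $0<\varepsilon\le c(\rho/n)^{d/2}$,
$$\max_{\|f\|_*\le1}\operatorname{srank}_{r,\varepsilon}(f)\asymp\min\left\{n^{d-1},\ \max_{1\le q\le d}\min\Big\{\frac{\rho^q}{n^d\varepsilon^2},\ \frac{(\rho/n)^{q/2}}{\varepsilon}\Big\}\right\}.$$

The restriction on $\varepsilon$ is the natural one, since $\|q_v\|_r\asymp(\rho/n)^{d/2}$ by Lemma 2.1.

### 4.1. Restriction to a box

Put $\nu=\lfloor n/d\rfloor$. Let $0\le k\le d-1$ and $1\le t\le\nu$. A *box of shape $(k,t)$* consists of mutually orthogonal coordinate subspaces $E_1,\dots,E_d$ of dimensions
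$$(\underbrace{\nu,\dots,\nu}_{k},\,t,\,1,\dots,1).$$

**Lemma 4.3.** Let $B$ be the restriction of $R\in P_{n,d}$, as a multilinear form, to a box $E_1\times\cdots\times E_d$ of shape $(k,t)$. Then for every $r\in[2,\infty]$,
$$n^{d/2}\|R\|_r\gtrsim\|B\|_{\rm HS}\,\Phi_r(n^{k-1}t).$$

*Proof.* Let $J$ consist of $\{1,\dots,k+1\}$ and singletons. It has $d-k$ blocks. The spaces in the singleton slots are one-dimensional, so $\|R\|_J\ge\|B\|_{\rm HS}$. By Lemma 2.1,
$$n^{d/2}\|R\|_r\gtrsim\rho^{(d-k)/2}\|B\|_{\rm HS}.$$
This settles the case $k=0$.

For $k\ge1$, let $J'$ consist of $\{1,\dots,k\}$ and singletons. One of the $t$ slices of $B$ along $E_{k+1}$ has norm at least $\|B\|_{\rm HS}/\sqrt t$. Hence $\|R\|_{J'}\ge\|B\|_{\rm HS}/\sqrt t$, and
$$n^{d/2}\|R\|_r\gtrsim\rho^{(d-k+1)/2}\,t^{-1/2}\|B\|_{\rm HS}.$$
Combine the two estimates with (5). ∎

### 4.2. Counting sign patterns

We use Warren's theorem [War] in the version that allows zeros; see [Alo]. If $N\ge D$, then $N$ real polynomials of degree at most $d$ in $D$ variables realize at most $(8edN/D)^D$ sign vectors in $\{-1,0,1\}^N$.

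**Lemma 4.4.** There is $K=K(d)\ge d$ with the following property. Let $n_1\ge\cdots\ge n_d$ satisfy $n_2\cdots n_d\ge Km$, and put $N=n_1\cdots n_d$. Then some $S\in\{-1,1\}^{n_1\times\cdots\times n_d}$ satisfies
$$\|S-T\|_{\rm HS}\ge\sqrt N/2$$
for every sum $T$ of $m$ tensors of the form $u_1\otimes\cdots\otimes u_d$.

*Proof.* The entries of $T$ are polynomials of degree $d$ in at most $D=dmn_1$ variables, and $N/D\ge K/d$. For large $K$, they realize at most $e^{N/16}$ sign vectors.

By Hoeffding's inequality, a uniformly random $S$ agrees with a fixed sign vector in more than $3N/4$ places with probability at most $e^{-N/8}$. So some $S$ disagrees with each realized sign vector in at least $N/4$ places. In each such place, $|S_I-T_I|\ge1$. ∎

*Proof of Theorem 4.1.* Taking $c$ small ensures that $\nu\asymp n$ and $Km\le\nu^{d-1}$. Let $k\ge1$ be the least integer with $\nu^k\ge Km$, and put $t=\lceil Km/\nu^{k-1}\rceil$. Then $k\le d-1$, $t\le\nu$, and
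$$Km\le M:=\nu^{k-1}t\le2Km.$$

Take a box of shape $(k,t)$, which has $N=\nu M$ entries. Let $S$ be given by Lemma 4.4. Writing $x^{(i)}$ for the projection of $x$ onto $E_i$, define
$$f(x)=N^{-1/2}S(x^{(1)},\dots,x^{(d)}).$$

No variable occurs squared, so $f$ is harmonic. Also $\|f\|_{\rm HS}^2=1/d!$, and hence $\|f\|_2\asymp n^{-d/2}$.

Expanding in the last $d-1$ slots writes $\sqrt Nf$ as a sum of $M$ products of linear forms. In each product, one form has length $\sqrt\nu$ and the others have length one. Therefore
$$\|f\|_*\lesssim M\sqrt{\nu/N}=\sqrt M\lesssim\sqrt m.$$

The restriction of the symmetric tensor $f$ to the box is $S/(d!\sqrt N)$. If $\operatorname{srank}(g)\le m$, the restriction of $g$ is a sum of $m$ tensors $u_1\otimes\cdots\otimes u_d$. So the restriction $B$ of $f-g$ satisfies
$$\|B\|_{\rm HS}\ge\frac1{2\,d!}.\tag{7}$$
Since $n^{k-1}t\asymp m$, Lemma 4.3 gives $\|f-g\|_r\gtrsim n^{-d/2}\Phi_r(m)$. Together with the bounds on $\|f\|_2$ and $\|f\|_*$, this proves the theorem. ∎

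*Proof of Corollary 4.2.* Put $\psi(\theta)=n^{-d/2}\theta^{-1/2}\Phi_r(\theta)$. This function is continuous and decreasing, with $\psi(\lambda\theta)\le\lambda^{-1/2}\psi(\theta)$ for $\lambda\ge1$.

The solution $\theta_*$ of $\psi(\theta)=\varepsilon$ is the maximum over $q$ displayed in the corollary. It is at least one because $\psi(1)=(\rho/n)^{d/2}$. Theorem 3.1 and (1) now give the upper bound.

For the lower bound, take $m=\lfloor c'\min\{\theta_*,n^{d-1}\}\rfloor$ with $c'$ small. If $m\ge1$, Theorem 4.1 gives a tensor of nuclear norm one whose distance from every tensor of rank at most $m$ exceeds $\varepsilon$. If $m=0$, the claimed bound is of constant order, and it follows from $\|q_v\|_r>\varepsilon$. ∎

### 4.3. Comparison with earlier results

For fixed $d$ and $\|f\|_*\le1$, Theorems 3.1, 4.1, 4.5 and 4.7 of [ERV] give at best $O(\varepsilon^{-2})$ terms. In the range of Corollary 4.2, the true order is $\min\{n^{d-1},n^{-d}\varepsilon^{-2}\}$ for fixed finite $r$, and $\min\{n^{d-1},\varepsilon^{-1}\}$ for $r\ge n$. When both $r$ and $n/r$ are large, the exponent of $1/\varepsilon$ alternates between one and two.

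Counting sign patterns is a standard source of lower bounds. Alon, Frankl and Rödl [AFR] used it for sign rank, and Maiorov [Mai] used it for ridge approximation. Zhang and Kileel [ZK] use covering numbers to bound the probability that a Gaussian tensor is close to low rank in the Euclidean sense.

Lemma 4.4 belongs to this tradition. What makes it sharp for the $L_r$-norms is the shape of the box, which forces both terms in (5) to be large for the same tensor.

## 5. Sharp Estimates for Sparsification

The sampling algorithm of [ERV] keeps some terms of a given decomposition. The next theorem determines how well any such method can perform in the worst case.

**Theorem 5.1.**

(i) Let $f=\sum_i\lambda_i\xi_iq_{v_i}$, where $(\lambda_i)$ is a probability vector, $\xi_i=\pm1$ and $|v_i|=1$. For every $m\ge1$, there is an average $g$ of $m$ of the terms $\xi_iq_{v_i}$, with repetition allowed, such that for all $r\in[2,\infty]$,
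$$\|f-g\|_r\lesssim n^{-d/2}m^{-1/2}\Phi_r(m/n).$$

(ii) For $1\le m\le cn^d$, there is such a decomposition, with $\|f\|_*\asymp1$, for which every linear combination $g$ of $m$ of its terms satisfies, for all $r\in[2,\infty]$,
$$\|f-g\|_r\gtrsim n^{-d/2}m^{-1/2}\Phi_r(m/n).$$

### 5.1. Sparsification via vector balancing

Banaszczyk's theorem [Ban], together with Markov's inequality, gives the following. Let $\mathcal N$ be a seminorm on a Euclidean space, let $\Gamma$ be a standard Gaussian vector there, and let $|u_t|\le1$. Then there are signs $\sigma_t$ such that
$$\mathcal N\Big(\sum_t\sigma_tu_t\Big)\le C\,\mathbb E\mathcal N(\Gamma),$$
with $C$ an absolute constant.

*Proof of (i).* Associate with each term the vector $U_i=\xi_i(\operatorname{tr}^kq_{v_i})_k$ in
$$E=\bigoplus_{0\le k\le d/2}(\mathbb R^n)^{\otimes(d-2k)}.$$
Then $|U_i|\lesssim1$. For $A=(A_k)\in E$, put $\|A\|_\infty=\max_k\|A_k\|_\infty$. A standard net argument shows that a standard Gaussian vector in $E$ has $\mathbb E\|\cdot\|_\infty\lesssim\sqrt n$.

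Consider a list of $M$ of the vectors $U_i$, with $M$ even. Group the list into pairs, and let $\delta_t$ be the difference within the $t$-th pair. Apply Banaszczyk's theorem, after rescaling by a constant, to the vectors $(\delta_t,e_t)\in E\oplus\mathbb R^{M/2}$ and the seminorm
$$\mathcal N(A,b)=n^{-1/2}\|A\|_\infty+M^{-1/2}\Big|\sum_tb_t\delta_t\Big|.$$
Its Gaussian mean is $\lesssim1$. So there are signs with
$$\Big\|\sum_t\sigma_t\delta_t\Big\|_\infty\lesssim\sqrt n,\qquad\Big|\sum_t\sigma_t\delta_t\Big|\lesssim\sqrt M.$$
Keeping one member of each pair according to these signs changes the average of the list by $M^{-1}\sum_t\sigma_t\delta_t$.

For large $p$, start with a list of length $2^pm$ whose average is within Euclidean distance $1/m$ of $\sum\lambda_iU_i$. Halve it $p$ times. The errors form geometric series, so the final residual $R=f-g$ satisfies
$$\|\operatorname{tr}^kR\|_{\rm HS}\lesssim m^{-1/2},\qquad\|\operatorname{tr}^kR\|_\infty\lesssim\sqrt n/m$$
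for every $k$. Apply Lemma 2.2 with $h\asymp m^{-1/2}$ and $\theta=m/n$. ∎

### 5.2. An explicit extremal decomposition

*Proof of (ii).* Taking $c$ small ensures that $\nu\asymp n$ and $2m\le\nu^d$. Let $k\ge0$ be the least integer with $\nu^{k+1}\ge2m$, and put $t=\lceil2m/\nu^k\rceil$. A box of shape $(k,t)$ has $N=\nu^kt\in[2m,4m]$ entries.

For each choice $I$ of basis vectors $e_{I_1}\in E_1,\dots,e_{I_d}\in E_d$, define
$$v_I=\frac{e_{I_1}+\cdots+e_{I_d}}{\sqrt d},\qquad\text{and let}\qquad f=\frac1N\sum_Iq_{v_I}.$$
Pairing $f$ with $\sum_ax_a^d$, which has supremum norm one, gives $d^{1-d/2}\le\|f\|_*\le1$.

The restriction of $q_{v_I}$ to the box is $d^{-d/2}e_{I_1}\otimes\cdots\otimes e_{I_d}$. If $g$ uses only $m$ terms, at least $N/2$ entries of the restriction of $f-g$ therefore equal $d^{-d/2}/N$. This restriction has Hilbert–Schmidt norm $\gtrsim m^{-1/2}$. Since $n^{k-1}t\asymp m/n$, Lemma 4.3 completes the proof. ∎

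### 5.3. Comparison with earlier results

The reduction from approximate Carathéodory problems to vector balancing is due to Dadush, Nikolov, Talwar and Tomczak-Jaegermann [DNTT]. Reis and Rothvoss [RR] refined it and applied it to pairs of $\ell_p$-balls. Part (i) uses their reduction, balancing two norms of every trace at once.

For $r=\infty$ and $m\le cn$, part (ii) gives error of order $m^{-1/2}$. So the exponent in the bound $O(d^2\|f\|_*^2/\varepsilon^2)$ of [ERV, Theorem 4.7] cannot be improved, uniformly in $n$, by selecting and reweighting the given terms. The gain in Corollary 4.2 requires new rank-one tensors.

## 6. An Application to the Hilbert–Schmidt Ball

A tensor of Hilbert–Schmidt norm one can have large traces, and these produce further steps. Define
$$H_r(m)=n^{d/2}\sup_{\|f\|_{\rm HS}\le1}\ \inf_{\operatorname{srank}(g)\le m}\|f-g\|_r.$$

**Theorem 6.1.**

(i) If $d=3$, $r\in[2,\infty]$ and $1\le m\le cn^2$, then
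$$H_r(m)\asymp\Phi_r(m)+\sqrt{n\rho}\,\min\{1,\sqrt{\rho/m}\}.$$

(ii) If $d\ge3$ and $m\ge1$, then
$$H_2(m)\asymp\begin{cases}n^{d/4}m^{-1/2},& d\text{ even},\ m\le cn^2,\\ n^{(d-1)/4}m^{-1/2},& d\text{ odd},\ m\le cn,\\ n^{(d-j)/4},& cn^{j-2}\le m\le cn^{j-1},\ \ 3\le j\le d,\ \ j\equiv d\pmod 2.\end{cases}$$
The same estimates hold for every finite $r$, with constants depending also on $r$.

For $d=3$ and $d=4$, the cases in (ii) cover every $m\le cn^{d-1}$.

*Proof of (ii).* By Lemma 2.1, it suffices to treat $r=2$.

*Upper bounds.* Decompose $f=\sum f_k$ as in Section 2.2, and write $j=d-2k$ and $j^-=\max\{j-1,0\}$. By (3) and (4),
$$n^{d/2}\|f_k\|_2\lesssim n^{k/2},\qquad\|h_k\|_{\rm HS}\lesssim n^{-k/2}.$$
Write $|x|^{2k}$ as a constant multiple of $\mathbb E\langle G,x\rangle^{2k}$, and expand $h_k$ by (1). This gives $\|f_k\|_*\lesssim n^{(k+j^-)/2}$.

Apply Theorem 3.1 to each component with a fixed fraction of the rank, using $g=0$ if $m$ is bounded. We obtain
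$$H_2(m)\lesssim\max_{0\le k\le d/2}n^{k/2}\min\{1,(n^{j^-}/m)^{1/2}\}.\tag{8}$$
In each listed range, the right side has the stated order.

*Lower bound in the third case.* Apply (7) in order $j$. It gives a harmonic $h$ of degree $j$ and Hilbert–Schmidt norm one whose Hilbert–Schmidt distance from every tensor of rank at most $m$ is $\gtrsim1$.

Let $k=(d-j)/2$, and let $f$ be $|x|^{2k}h$ normalized in the Hilbert–Schmidt norm. By (3), $\operatorname{tr}^kf=\mu_{k,k}^{1/2}h$. Traces do not increase rank, so every $g$ of rank at most $m$ satisfies
$$n^{d/2}\|f-g\|_2\gtrsim\|\operatorname{tr}^k(f-g)\|_{\rm HS}\gtrsim n^{k/2}.$$

*Lower bounds in the first two cases.* Let $g$ have rank at most $m$, and write $\eta=n^{d/2}\|f-g\|_2$.

For $d=2k$, let $f$ be the normalization of $|x|^d$. The scalar $\operatorname{tr}^kg$ is the trace of the square flattening of $\operatorname{tr}^{k-2}g$, which has rank at most $m$. Hence $|\operatorname{tr}^kg|\le\sqrt m\,\|\operatorname{tr}^{k-2}g\|_{\rm HS}$. By (3) and (4),
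$$n^{k/2}\lesssim\eta+\sqrt m\,(\eta+n^{k/2-1}).$$
For $m\le cn^2$, this gives $\eta\gtrsim n^{k/2}/\sqrt m$.

For $d=2k+1$, let $f$ be the normalization of $x_1|x|^{2k}$. Now $(\operatorname{tr}^kg)(e_1)$ is the trace of the matrix $(\operatorname{tr}^{k-1}g)(e_1,\cdot,\cdot)$, which has rank at most $m$. Therefore
$$n^{k/2}\lesssim\eta+\sqrt m\,(\eta+n^{(k-1)/2}).$$
For $m\le cn$, this gives $\eta\gtrsim n^{k/2}/\sqrt m$. ∎

*Proof of (i).* Theorem 4.1 gives $H_r(m)\gtrsim\Phi_r(m)$. For $m\ge cn$, the other term in the statement is $\lesssim\Phi_r(m)$, by the choice $q=2$.

For $m\le cn$, repeat the last argument with $k=1$ and $\eta=n^{3/2}\|f-g\|_r$. Lemma 2.1 gives
$$|\operatorname{tr}(f-g)|\lesssim\eta/\sqrt\rho,\qquad\|(f-g)(e_1,\cdot,\cdot)\|_{\rm HS}\lesssim\eta/\rho.$$
Thus $\sqrt n\lesssim\eta/\sqrt\rho+\sqrt m\,(\eta/\rho+1)$. It follows that $\eta\gtrsim\min\{\sqrt{n\rho},\rho\sqrt{n/m}\}$, as required.

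For the upper bound, write $f=f_0+\ell(x)|x|^2$, with $f_0$ harmonic and $\ell$ linear. By (3), $|\ell|\lesssim n^{-1/2}$, so $\|\ell\|_{2r}\lesssim\sqrt\rho/n$. Theorem 3.1 approximates $f_0$ with error $\lesssim n^{-3/2}\Phi_r(m)$, using at most half of the rank.

If $m<8\rho$, leave the second summand unapproximated. It contributes $\lesssim\sqrt{n\rho}$ to $H_r(m)$.

If $m\ge8\rho$, put $s=\min\{n,\lfloor m/8\rfloor\}$ and approximate it by $\ell(x)(n/s)\sum_{a\le s}x_a^2$. This tensor has rank at most $4s\le m/2$. The error is $\ell Q$, where
$$Q=|x|^2-\frac ns\sum_{a\le s}x_a^2.$$
If $s=n$, then $Q=0$. Otherwise $s\asymp m$, and $Q$ is traceless with $\|Q\|_{\rm HS}\lesssim n/\sqrt m$ and $\|Q\|_\infty\lesssim n/m$. Lemma 2.1 in degree two gives $\|Q\|_{2r}\lesssim\sqrt{\rho/m}$. By Hölder's inequality, $n^{3/2}\|\ell Q\|_r\lesssim\rho\sqrt{n/m}$. ∎

We have not determined $H_r$ for $d\ge4$ when $r$ grows with $n$, nor the optimal dependence of our constants on $d$. For fixed $r$, the remaining question is the following.

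**Open Problem 6.2.** Let $3\le j\le d-2$ with $j\equiv d\pmod2$. Is (8) sharp for $cn^{j-1}<m<cn^j$? In this range, (8) and the lower bound at the next step differ by at most a factor of order $\sqrt n$.
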